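# Bottleneck Problems with $|\mathcal X|$ Letters: The Sharp Price of the Cardinality Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) and the privacy funnel (PF) of a source with $n$ letters are attained by representations with $n+1$ letters. Asoodeh and Calmon stated that $n$ letters suffice for IB. Benger, Asoodeh and Chen refuted this, but did not determine how much is lost. We prove that, for $n\ge3$ and a target with $m\ge3$ letters, the worst-case loss is of order $n^{-(m+1)/(m-1)}$, with absolute constants. For each fixed $m$ we identify the leading constant through a packing problem. For $m=3$ the loss is $(1+o(1))\pi/(\sqrt3\,n^2)$. The loss is $(1+o(1))(2\log 2)/n$ if and only if $m/\log n\to\infty$. We also show that it is NP-hard to decide whether $n$ letters are exactly optimal at a given rate.

In the second part we turn to PF, where the worst-case loss is $(1+o(1))(2\log2)/n$ for every target alphabet, including the binary one.

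## I. Introduction

Many learning and privacy problems ask for a representation $T$ of an observation $X$ that keeps, or hides, information about a correlated variable $Y$. Two standard formulations are the *information bottleneck* [1] and the *privacy funnel* [2],
$$\mathsf{IB}(R):=\max_{I(X;T)\le R}I(Y;T),\qquad \mathsf{PF}(r):=\min_{I(X;T)\ge r}I(Y;T),$$
where $T$ ranges over Markov chains $Y-X-T$. We write $\mathsf{IB}(R,N)$ and $\mathsf{PF}(r,N)$ when $T$ is restricted to at most $N$ values. By the Carathéodory–Fenchel theorem, this restriction is harmless for $N=|\mathcal X|+1$ [3], [4].

Asoodeh and Calmon [4, Theorem 9] stated that $N=|\mathcal X|$ suffices for $\mathsf{IB}$. Their proof time-shares between representations, which can enlarge the alphabet. Benger, Asoodeh and Chen [5] showed that the statement fails for Hamming channels with $|\mathcal X|\ge3$. Tang and Chen [6] recently proved it for binary $X$, and asked for which larger sources it holds.

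In this paper we find the strongest worst-case form of the statement that is true. Define
$$\Delta(n,m,N):=\sup\big\{\mathsf{IB}(R)-\mathsf{IB}(R,N):\ |\mathcal X|\le n,\ |\mathcal Y|\le m,\ R\ge0\big\},$$
where the supremum includes all joint distributions $P_{XY}$, and put $\Delta(n,m):=\Delta(n,m,n)$. The statement in [4] is that $\Delta(n,m)=0$. The results of [5] and [6] are that $\Delta(n,n)>0$ for $n\ge3$ and that $\Delta(2,m)=0$. We know of no earlier quantitative lower bound on $\Delta(n,m)$. Our contributions are as follows.

- We determine $\Delta(n,m,N)$ up to absolute constants for all $n,m\ge3$ and $n/2\le N\le n$ (Theorem 1).
- We find the exact asymptotics of $\Delta(n,m)$ for every fixed $m\ge3$ (Theorem 2) and for $m\gg\log n$ (Theorem 3).
- We show that the question of [6], asked at a prescribed rate, is NP-hard (Theorem 4).
- We find the exact asymptotics of the corresponding loss for $\mathsf{PF}$ (Theorem 5). For fixed $m$ it is polynomially larger than the loss for $\mathsf{IB}$.

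### A. Related Work

Hirche and Winter [7] bounded $\mathsf{IB}(R)-\mathsf{IB}(R,N)$ independently of $|\mathcal X|$. For fixed $m$, their bound, as quoted in [4], is $O(N^{-1/m}\log N)$.

A better exponent follows from work on channel degrading. Kartowsky and Tal [8] showed that among $K>2m$ output letters some two can be merged at cost $O(m^2K^{-(m+1)/(m-1)})$. Our upper bounds use their method of merging two light letters with close posteriors, and the exponent in our upper bound is theirs. The converse results of that literature, such as [9], [10], concern quantizing a large alphabet to a smaller one without a rate constraint. They give nothing at $N=|\mathcal X|$, where $T=X$ is available. Our main new step is a converse for this case.

We borrow three further tools. The inequality behind Lemma 2 describes the first-order transition of the three-state Curie–Weiss–Potts model [11], and the lemma is a weak-noise version of the example in [5]. The localization in the proof of Theorem 2 follows high-resolution quantization theory [12]. The planar packing argument in Lemma 4 is that of Fejes Tóth [13].

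Bruno and Vaccaro [14] proved that the $\mathsf{IB}$ and $\mathsf{PF}$ optimization problems are NP-hard. Theorem 4 concerns a different question, the alphabet size of an optimizer.

### B. Notation

Alphabets are finite, logarithms are natural, and $[m]:=\{1,\dots,m\}$. Values of $T$ with probability zero are discarded. We write $h_{\mathsf b}$ for binary entropy, $a*b:=a(1-b)+b(1-a)$, and $U$ for the uniform distribution on $[3]$, also viewed as a distribution on $[m]$. The Hellinger distance is $d_H(P,Q):=\|\sqrt P-\sqrt Q\|_2$. We use the standard bounds on the Kullback–Leibler divergence
$$d_H^2(P,Q)\le D(P\|Q)\le\chi^2(P\|Q).\tag{1}$$

## II. Information Bottleneck: The Price of the Last Letter

In this section we state our results on $\mathsf{IB}$ and the lemmas behind them. The proofs are in Appendix A.

### A. Cardinality Bound

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n,m\ge3$ and $n/2\le N\le n$,*
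$$c\,(n+1-N)\,n^{-\frac{m+1}{m-1}}\ \le\ \Delta(n,m,N)\ \le\ 1024\,(n+1-N)\,n^{-\frac{m+1}{m-1}}.$$

Thus, in the worst case, the $(n+1)$st letter is worth as much as the letters just before it, up to a constant factor.

The upper bound comes from merging. Suppose two values of $T$ have probabilities $a,b$ and induce posteriors $P,Q$ on $\mathcal Y$. Merging them does not increase $I(X;T)$, and it decreases $I(Y;T)$ by
$$J(a,P;b,Q):=\min_S\big[aD(P\|S)+bD(Q\|S)\big].$$
The minimum is attained at $S=(aP+bQ)/(a+b)$.

**Lemma 1 (Merging).** *Write $J=J(a,P;b,Q)$ and $d_H=d_H(P,Q)$.*

1. *$\frac12\min\{a,b\}\,d_H^2\le J\le2\max\{a,b\}\,d_H^2$.*
2. *$J\le(a+b)\log2$ and $J\le\max\{a,b\}\,\|P-Q\|_1\log2$.*
3. *If all ratios $P(y)/Q(y)$ lie in $[1/\lambda,\lambda]$, then $J$ is within a factor $\lambda$ of $\frac{2ab}{a+b}d_H^2$.*
4. *If $|\mathcal Y|\le m$, $m\ge3$, and $T$ takes $K\ge2$ values, then some two of them can be merged at cost at most $256K^{-(m+1)/(m-1)}$.*

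### B. Sources That Need All $n+1$ Letters

A lower bound must hold for every $n$-valued representation, including those not obtained by merging. We start with a ternary problem that robustly needs four letters. For $Z\sim U$, put
$$\chi(Z;T):=\mathbb E\,\chi^2(P_{Z|T}\|U),\qquad \kappa:=\tfrac23\log2,\qquad R_0:=\kappa/4.$$

**Lemma 2.** *Every $T$ satisfies $\kappa\,\chi(Z;T)\le I(Z;T)$, and some four-valued $T^*$ has $I(Z;T^*)=R_0$ and $\chi(Z;T^*)=\frac14$. Moreover, there is an absolute constant $\eta>0$ with the following property. If $I(Z;T)\le R_0+\eta$, and a set of at most three values of $T$ has probability at least $1-\eta$, then $\chi(Z;T)\le\frac14-\eta$.*

We place a very noisy copy of this problem beside $n-3$ ordinary letters. An $n$-valued representation must then either serve the ternary part with three values or confuse an ordinary letter with something else. The noise level is chosen so that the first option is the more expensive one, while the rate saved by the second is almost worthless.

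**Lemma 3.** *For each $\theta\in(0,1)$ there is $c_\theta>0$ such that the following holds. Let $n\ge4$ and $m\ge3$. Let $W_0=U,W_1,\dots,W_{n-3}$ be distributions on $[m]$, and let $p$ be a distribution on $[n-3]$. Suppose that $d,\tau>0$ satisfy*

- *(a) $d_H(W_i,W_j)\ge d$ for $0\le i<j$;*
- *(b) $J(p_i,W_i;p_j,W_j)\ge\tau$ for $1\le i<j$;*
- *(c) $p_iD(W_i\|Q)\ge\tau$ whenever $i\ge1$ and $d_H(Q,U)<d/2$;*
- *(d) $\tau\le c_\theta d^2/\log n$.*

*Then $\Delta(n,m)\ge(1-\theta)\tau$.*

Since the lemma loses only a factor $1-\theta$, it also yields leading constants.

### C. Evaluation of the Leading Constant

Call a family of $L\ge1$ balls in $\mathbb R^k$, with centers $x_i$ and radii $\rho_i>0$, *admissible* if
$$\|x_i-x_j\|^2\ge\rho_i^2+\rho_j^2\qquad(i\ne j).\tag{2}$$
In words, any two balls overlap at most orthogonally. Define
$$\sigma_k:=\sup\frac{L^{1+2/k}}{\sum_{i=1}^L\rho_i^{-2}},$$
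where the supremum is over all admissible families contained in $[0,1]^k$.

**Lemma 4.** *Let $\omega_k$ be the volume of the unit ball and $\delta_k$ the optimal sphere-packing density in $\mathbb R^k$. Then $2(\delta_k/\omega_k)^{2/k}\le\sigma_k\le2\omega_k^{-2/k}$. In the plane, $\sigma_2=1/\sqrt3$.*

**Theorem 2.** *Fix $m\ge3$, and let $A_m=\pi^{m/2}/(2^{m-1}\Gamma(m/2))$ be the area of the positive orthant of the unit sphere in $\mathbb R^m$. Then*
$$\lim_{n\to\infty}n^{\frac{m+1}{m-1}}\Delta(n,m)=2\sigma_{m-1}A_m^{2/(m-1)}.$$
*In particular, $n^2\Delta(n,3)\to\pi/\sqrt3$.*

Next we let the target alphabet grow with $n$.

**Theorem 3.** *For all $n$ and $m$ we have $\Delta(n,m)\le\frac{2\log2}{n+1}$. For a sequence $(m_n)$, we have $n\Delta(n,m_n)\to2\log2$ if and only if $m_n/\log n\to\infty$.*

In both theorems the upper bound is attained by solving $\mathsf{IB}$ with $n+1$ letters and merging the cheapest pair. This procedure is therefore asymptotically minimax, including the constant, for fixed $m\ge3$ and for $m\gg\log n$.

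### D. Deciding Whether $|\mathcal X|$ Letters Suffice

One might hope instead to keep the exact statement of [4] and describe the instances on which it holds. Unless P = NP, no such description can be checked in polynomial time.

**Theorem 4.** *Given a rational $P_{XY}$, it is NP-hard to decide whether $\mathsf{IB}(R,|\mathcal X|)=\mathsf{IB}(R)$ at the rate $R=H(X)-\frac3{10}\log3$.*

## III. Privacy Funnel: The Price of the Last Letter

A numerical example with binary $X$ and $Y$ in [4] indicates that $\mathsf{PF}$ can need $|\mathcal X|+1$ letters. This was presented there as a basic difference between the two problems. After [5], exact cardinality no longer separates them in general, but the size of the loss does. Define
$$\Delta_{\mathsf{PF}}(n,m):=\sup\big\{\mathsf{PF}(r,n)-\mathsf{PF}(r):\ |\mathcal X|\le n,\ |\mathcal Y|\le m,\ 0\le r\le H(X)\big\}.$$

**Theorem 5.** *For all $n,m\ge2$ we have $\Delta_{\mathsf{PF}}(n,m)\le\frac{2\log2}{n+1}$. Moreover, $n\Delta_{\mathsf{PF}}(n,m)\to2\log2$ as $n\to\infty$, uniformly in $m\ge2$.*

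For a ternary target, the last letter is thus worth order $n^{-2}$ in $\mathsf{IB}$ and order $n^{-1}$ in $\mathsf{PF}$. The proof, in Appendix B, replaces Lemma 2 by the erasure solution from Mr. Gerber's Lemma in [4].

## IV. Summary and Concluding Remarks

The bound $|\mathcal T|\le|\mathcal X|$ holds for $\mathsf{IB}$ up to an error of order $n^{-(m+1)/(m-1)}$, and this order cannot be improved for any $n,m\ge3$. For $\mathsf{PF}$, the error is asymptotically $(2\log2)/n$ regardless of the target alphabet.

We have not treated $\mathsf{IB}$ with a binary target. We have evaluated $\sigma_k$ only for $k=2$. For larger $k$, Lemma 4 determines it within a factor of four, since $\delta_k\ge2^{-k}$. Finally, Theorem 4 concerns one prescribed rate, and it does not settle the complexity of deciding whether $|\mathcal X|$ letters suffice at all rates simultaneously.

## Appendix A. Proofs from Section II

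**Proof of Lemma 1.** The lower bound in part 1 follows from (1) and the triangle inequality. For the upper bounds, take $S=(P+Q)/2$. Then $D(P\|S),D(Q\|S)\le\log2$. By (1),
$$D(P\|S)+D(Q\|S)\le\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}\le2d_H^2.$$
The same sum of divergences equals $\sum_y(P(y)+Q(y))\big[\log2-h_{\mathsf b}\big(\tfrac{P(y)}{P(y)+Q(y)}\big)\big]$. This is at most $\|P-Q\|_1\log2$, because $h_{\mathsf b}(t)\ge2\min\{t,1-t\}\log2$. Parts 1 and 2 follow.

For part 3, Taylor's theorem for $t\log t$ gives
$$J=\frac{ab}{a+b}\sum_y\frac{(P(y)-Q(y))^2}{2\xi_y},$$
with $\xi_y$ between $P(y)$ and $Q(y)$. Also, $(P(y)-Q(y))^2=4\zeta_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ with $\zeta_y$ in the same interval. Hence $\zeta_y/\xi_y\in[1/\lambda,\lambda]$, as required.

For part 4, consider the $\lfloor K/2\rfloor+1$ least likely values. Each has probability at most $2/K$. Let $2\rho$ be the least Hellinger distance between their posteriors. Then $\rho\le1$, and we may assume $\rho>0$. The open balls of radius $\rho$ around the square roots of these posteriors are disjoint and lie in a spherical shell in $\mathbb R^m$, so
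$$\tfrac K2\rho^m\le(1+\rho)^m-(1-\rho)^m\le2^m\rho.$$
The last step uses convexity of the middle expression on $[0,1]$. Hence $\rho\le4K^{-1/(m-1)}$. By part 1, the closest pair can be merged at cost at most $\frac4K(2\rho)^2\le256K^{-(m+1)/(m-1)}$. ∎

**Proof of Lemma 2.** Let $Q$ minimize $F(Q):=D(Q\|U)-\kappa\chi^2(Q\|U)$ over distributions on $[3]$. Since $t\log t$ has slope $-\infty$ at zero, $Q$ has full support. Stationarity says that $\log Q(z)-6\kappa Q(z)$ does not depend on $z$. A strictly concave function takes each value at most twice, so $Q$ is a permutation of $\frac13(3-2u,u,u)$ for some $u\in(0,\frac32)$. For such $Q$,
$$3F(Q)=g(u):=(3-2u)\log(3-2u)+2u\log u-6\kappa(u-1)^2.$$
Direct substitution shows that $g$ and $g'$ vanish at $u=\frac12$ and $u=1$. Moreover, $g^{(4)}(u)=4u^{-3}+32(3-2u)^{-3}>0$. The remainder formula for Hermite interpolation gives
$$g(u)=\frac{g^{(4)}(\xi)}{24}\left(u-\tfrac12\right)^2(u-1)^2$$
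for some $\xi\in(0,\frac32)$. Therefore $F\ge0$, with equality exactly at $U$ and at the three permutations $Q_1,Q_2,Q_3$ of $(\frac23,\frac16,\frac16)$.

Averaging over posteriors gives $\kappa\chi(Z;T)\le I(Z;T)$. Since $\chi^2(Q_i\|U)=\frac12$, the posteriors $U,Q_1,Q_2,Q_3$ with weights $\frac12,\frac16,\frac16,\frac16$ define the required $T^*$.

Suppose that no $\eta$ works, and take counterexamples with $\eta\to0$. Along a subsequence, the laws of $P_{Z|T}$ converge weakly to a law $\nu$ with mean $U$ that is supported on at most three points and satisfies
$$\int D(Q\|U)\,d\nu\le R_0,\qquad\int\chi^2(Q\|U)\,d\nu\ge\tfrac14.$$
Since $F\ge0$ and $R_0=\kappa/4$, both inequalities are equalities and $\nu$ is supported on $\{U,Q_1,Q_2,Q_3\}$. It follows that $U$ has mass $\frac12$. The mean condition then forces each $Q_i$ to have mass $\frac16$. So $\nu$ has four atoms, a contradiction. ∎

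**Proof of Lemma 3.** Put $\gamma=\theta/2$, $M=4/\eta$ and $\varepsilon=\sqrt{M\tau/\gamma}$. In this proof, $o(1)$ denotes a quantity that tends to zero as $c_\theta\to0$ for fixed $\theta$, uniformly in all other data. By (d) and $d\le\sqrt2$, both $\varepsilon/d$ and $\varepsilon$ are $o(1)$.

*The source.* Let $\Pr(V=0)=\gamma$ and $\Pr(V=i)=(1-\gamma)p_i$ for $i\in[n-3]$. If $V=i\ge1$, let $X=i$ and $Y\sim W_i$. If $V=0$, let $X=(0,Z)$ with $Z\sim U$, and let $Y$ equal $Z$ with probability $\varepsilon$ and an independent draw from $U$ otherwise. Then $|\mathcal X|=n$. Set $R=H(V)+\gamma R_0$.

A subscript $0$ will denote conditioning on $V=0$. For every $T$ with $Y-X-T$, the chain rule gives
$$I(X;T)=H(V)-H(V|T)+\gamma I_0(Z;T),\tag{3}$$
$$I(Y;T)=I(Y;V)-I(Y;V|T)+\gamma I_0(Y;T).\tag{4}$$
Since $P_{Y|V=0,T}=U+\varepsilon(P_{Z|V=0,T}-U)$, a Taylor expansion gives
$$\gamma I_0(Y;T)=\tfrac{M\tau}2\big(\chi_0(Z;T)+o(1)\big),\qquad 0\le\chi_0(Z;T)\le2.$$

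The representation that reveals $V$, and also reveals $T^*$ when $V=0$, has rate exactly $R$. Comparing with it, we see that the loss $\ell:=\mathsf{IB}(R)-I(Y;T)$ of any $T$ satisfies
$$\ell\ge I(Y;V|T)+\tfrac{M\tau}2\big(\tfrac14-\chi_0(Z;T)+o(1)\big).\tag{5}$$
Suppose, for a contradiction, that $T$ has at most $n$ values, $I(X;T)\le R$, and $\ell<(1-\theta)\tau$. For small $c_\theta$, (5) then gives $I(Y;V|T)\le(1+M)\tau$.

*The representation nearly determines $V$.* Let $\hat V(t)$ be the index $i\ge0$ with $d_H(P_{Y|T=t},W_i)<d/2$. It is unique by (a). If there is no such index, let $\hat V(t)$ be an error symbol.

By (1), $d_H(P_{Y|V,T},W_V)\le\sqrt2\,\varepsilon\le d/4$. So on the event $\hat V(T)\ne V$ we have $d_H(P_{Y|V,T},P_{Y|T})\ge d/4$. Since $I(Y;V|T)=\mathbb E\,D(P_{Y|V,T}\|P_{Y|T})$, it follows from (1) and (d) that
$$P_e:=\Pr(\hat V(T)\ne V)\le\frac{16(1+M)\tau}{d^2}\le\frac{16(1+M)c_\theta}{\log n}.$$
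Fano's inequality gives $H(V|T)\le h_{\mathsf b}(P_e)+P_e\log n=o(1)$. By (3) and Lemma 2,
$$I_0(Z;T)\le R_0+o(1),\qquad\chi_0(Z;T)\le\tfrac14+o(1).\tag{6}$$
Let $\mathcal T_0=\{t:\hat V(t)=0\}$.

*Case $|\mathcal T_0|\le3$.* We have $\Pr(T\notin\mathcal T_0\mid V=0)\le P_e/\gamma=o(1)$. Together with (6), Lemma 2 gives $\chi_0(Z;T)\le\frac14-\eta$. Then (5) yields $\ell\ge(2+o(1))\tau$.

*Case $|\mathcal T_0|\ge4$.* For each $i\in[n-3]$, let $t_i$ minimize $D(W_i\|P_{Y|T=t})$ over $t$. At most $n-4$ values lie outside $\mathcal T_0$. So either some $t_i$ lies in $\mathcal T_0$, or two of the $t_i$ coincide. By (c) or (b), respectively,
$$I(Y;V|T)\ge(1-\gamma)\sum_ip_iD(W_i\|P_{Y|T=t_i})\ge(1-\gamma)\tau.$$
Then (5) and (6) yield $\ell\ge(1-\theta/2+o(1))\tau$.

For small enough $c_\theta$, both cases contradict $\ell<(1-\theta)\tau$. ∎

**Proof of Theorem 1.** Start from an optimizer with at most $n+1$ values, and apply part 4 of Lemma 1 until at most $N$ remain. There are at most $n+1-N$ merges, each with $K\ge n/2$. Since $\frac{m+1}{m-1}\le2$, this proves the upper bound.

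For the lower bound, put $d=\frac12n^{-1/(m-1)}$. Starting from $W_0=U$, greedily choose distributions on $[m]$ at pairwise Hellinger distance at least $d$. Suppose that the process stops after $j$ points. Projecting square roots onto the first $m-1$ coordinates, we see that $j$ balls of radius $d$ cover the positive orthant of the unit ball of $\mathbb R^{m-1}$. Hence $jd^{m-1}\ge2^{-(m-1)}$, that is, $j\ge n$. We thus obtain $W_0,\dots,W_{n-1}$.

If $N<n$, take these as the rows of $P_{Y|X}$, with $X$ uniform and $R=H(X)$. Each posterior $P_{Y|T=t}$ is at distance less than $d/2$ from at most one row. So the loss of an $N$-valued $T$ is
$$I(X;Y|T)=\mathbb E\,D(W_X\|P_{Y|T})\ge\frac{n-N}{n}\cdot\frac{d^2}4\ge\frac{n+1-N}{32}\,n^{-\frac{m+1}{m-1}}.$$

If $N=n\ge4$, apply Lemma 3 to $W_0,\dots,W_{n-3}$ with $\theta=\frac12$, uniform $p$, and $\tau=\min\{\frac14,c_{1/2}\}\,d^2/n$. Conditions (b) and (c) follow from part 1 of Lemma 1 and from (1). Condition (d) holds because $n\ge\log n$.

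If $N=n=3$, then $\Delta(3,m)\ge\Delta(3,3)$. This is a positive absolute constant: the maximum defining $\mathsf{IB}(R,3)$ is attained, and by [5, Theorem 3] there are a ternary Hamming channel and a rate at which every optimizer needs four values. ∎

**Proof of Lemma 4.** Put $r_i=\rho_i/\sqrt2$. By (2), the balls with centers $x_i$ and radii $r_i$ have disjoint interiors, so $\omega_k\sum_ir_i^k\le1$. The power mean inequality then gives $\sigma_k\le2\omega_k^{-2/k}$.

Conversely, take a densest packing by balls of radius $r$, and enlarge all radii to $\sqrt2\,r$. The resulting family satisfies (2). Keeping the balls inside the unit cube and letting $r\to0$ gives $\sigma_k\ge2(\delta_k/\omega_k)^{2/k}$. For $k=2$, the hexagonal density $\pi/\sqrt{12}$ gives $\sigma_2\ge1/\sqrt3$.

For the matching upper bound, assign each point $x$ of the unit square to an index minimizing $\|x-x_i\|^2-r_i^2$. This dissects the square into $L$ convex polygons, the $i$th of which contains the disc of radius $r_i$ about $x_i$. Let this polygon have $e_i$ sides and area $a_i$. We use two classical facts [13]. First, a dissection of a square into $L$ convex polygons has $\sum_ie_i\le6L$. Second, a convex $e$-gon containing a disc of radius $r$ has area at least $r^2e\tan(\pi/e)$. The function
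$$\phi(t):=\frac{\cot(\pi/t)}{t}=\frac1\pi\Big(1-2\sum_{j\ge1}\zeta(2j)t^{-2j}\Big)$$
is increasing and concave for $t\ge3$. By the Cauchy–Schwarz and Jensen inequalities,
$$\Big(\sum_ir_i\Big)^2\le\sum_ia_i\sum_i\phi(e_i)\le L\phi(6)=\frac L{\sqrt{12}}.$$
Therefore $\sum_i\rho_i^{-2}\ge L^3/(\sum_i\rho_i)^2\ge\sqrt3L^2$. ∎

**Proof of Theorem 2.** Put $k=m-1$ and $\Lambda=2\sigma_kA_m^{2/k}$. Fix a small $\theta>0$ and let $\lambda=1+\theta$. Constants in $O(\theta)$ depend only on $m$. Identify each distribution with its square root, a point of the positive orthant of the unit sphere.

Choose finitely many disjoint compact *patches* in the interior of this orthant, none containing $U$, with the following properties:

- patch $b$ is the image of a closed cube $C_b\subset\mathbb R^k$, of volume $v_b$, under a map that distorts distances by a factor of at most $\lambda$;
- any two distributions in the same patch have all their likelihood ratios in $[1/\lambda,\lambda]$;
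- the closure of the uncovered part has area less than $\theta^{1+k/2}$.

To construct them, cover all but a small area by finitely many disjoint small open pieces, away from $U$ and from the boundary. Project each piece onto a tangent space, and nearly exhaust the projection by finitely many disjoint closed cubes. The total volume is $v:=\sum_bv_b=(1+O(\theta))A_m$.

*Upper bound.* We may assume that an optimizer has exactly $K=n+1$ values, with probabilities $p_i$. Let $\mu$ be the least cost of a merge. We may also assume that $\mu\ge\Lambda K^{-1-2/k}$, since otherwise there is nothing to prove.

Discard the values with $p_i>1/(\theta K)$. There are at most $\theta K$ of them. By part 1 of Lemma 1, the remaining posteriors are at pairwise distance at least $(\theta\Lambda/2)^{1/2}K^{-1/k}$. They are therefore centers of disjoint spherical caps of area $\Omega(\theta^{k/2}/K)$, whose radii tend to zero. For large $K$, only $O(\theta K)$ of these centers can lie in the uncovered part. Discard those too, leaving $K'\ge(1-O(\theta))K$ values.

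For each remaining value, let $x_i$ be the preimage of its posterior in the corresponding cube, and put
$$\rho_i^2=\frac{\mu}{2\lambda^3(p_i+\theta/K)}.$$
For two values in the same patch, part 3 of Lemma 1 gives
$$\mu\le\frac{2\lambda^3\|x_i-x_j\|^2}{1/p_i+1/p_j},$$
so (2) holds. Part 4 of Lemma 1 gives $\rho_i^2\le128K^{-2/k}/\theta$. Hence, for large $K$, the balls of patch $b$ lie in a cube of volume $\lambda v_b$.

Let $K_b$ be the number of these balls, and let $s_b$ be the sum of their $\rho_i^{-2}$. After rescaling, the definition of $\sigma_k$ gives $K_b^{1+2/k}\le\sigma_k(\lambda v_b)^{2/k}s_b$. Hölder's inequality then gives
$$(K')^{1+2/k}\le\sigma_k(\lambda v)^{2/k}\sum_bs_b\le\sigma_k(\lambda v)^{2/k}\,\frac{2\lambda^4}{\mu}.$$
Thus $\mu\le(1+O(\theta))\Lambda K^{-1-2/k}$ once $K$ exceeds a threshold that does not depend on the source or the rate.

*Lower bound.* Fix an admissible family of $L$ balls in the unit cube whose inverse squared radii sum to $s\le\lambda L^{1+2/k}/\sigma_k$. Define $w>0$ by $w^k=Lv/(\lambda n)$. For large $n$, the cubes $C_b$ together contain $\lceil n/L\rceil$ cubes of side $w$ with disjoint interiors. Put a scaled copy of the family in each of them, and keep $n-3$ of the balls. Condition (2) holds within each $C_b$, since balls in different small cubes have disjoint interiors.

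Let $W_i$ be the distribution corresponding to the center of the $i$th ball, and let $\rho_i$ be its radius. Set
$$S=\sum_i\rho_i^{-2}\le\frac{\lceil n/L\rceil s}{w^2},\qquad p_i=\frac{\rho_i^{-2}}S,\qquad\tau=\frac2{\lambda^3S}.$$
For large $n$, this gives $\tau\ge(1-O(\theta))\Lambda n^{-1-2/k}$.

We check the conditions of Lemma 3 as $n\to\infty$, with the patches and the family fixed. We have $p_i=\Theta(1/n)$ and $\tau=\Theta(n^{-1-2/k})$. Condition (a) holds with some $d=\Theta(n^{-1/k})$, and then (d) holds for large $n$. Within one patch, (b) follows from (2) and part 3 of Lemma 1. Different patches are a fixed positive distance from each other and from $U$. So the left sides of (c), and of the remaining cases of (b), are $\Omega(1/n)$ and eventually exceed $\tau$.

Lemma 3 gives $\Delta(n,m)\ge(1-\theta)\tau$. Letting $\theta\to0$ proves the limit. For $m=3$, we have $A_3=\pi/2$ and $\sigma_2=1/\sqrt3$. ∎

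**Proof of Theorem 3.** The two least likely of $n+1$ values have total probability at most $2/(n+1)$. Part 2 of Lemma 1 gives the first claim.

*Sufficiency.* Suppose that $m/\log n\to\infty$. Fix $\theta\in(0,\frac12)$ and an integer $q\ge2/\theta$, and let $L=\lfloor(m-3)/q\rfloor$. By Hoeffding's inequality, two independent uniform words in $[q]^L$ agree in more than $\theta L$ positions with probability at most $e^{-\theta^2L/2}=o(n^{-2})$. So for large $n$ there are words $c_1,\dots,c_{n-3}$, any two of which agree in at most $\theta L$ positions.

Identify $[L]\times[q]$ with a subset of $[m]\setminus[3]$. Let $W_i$ be uniform on $\{(j,c_i(j)):j\in[L]\}$, and let $p$ be uniform. We apply Lemma 3 with $d=1$ and $\tau=2(1-\theta)(\log2)/n$.

If $c_i$ and $c_j$ agree in a fraction $\alpha\le\theta$ of positions, then $d_H^2(W_i,W_j)=2(1-\alpha)$ and the merging cost is $2(1-\alpha)(\log2)/(n-3)$. Also, $d_H(W_i,U)=\sqrt2$. This gives (a) and (b). If $d_H(Q,U)<\frac12$, then $Q([m]\setminus[3])<\frac14$, so $D(W_i\|Q)\ge\log4$. This gives (c). Condition (d) holds for large $n$. Hence $\liminf n\Delta(n,m)\ge2(1-\theta)^2\log2$, and $\theta$ is arbitrary.

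*Necessity.* Suppose that $m\le C\log n$ along a subsequence. Fix an integer $L\ge3$, depending only on $C$, such that $(1-2/L)^{m-1}\ge n^{-1/2}$ along it.

Take an optimizer with $n+1$ values, and consider the $\lceil L\sqrt n\rceil$ least likely ones. Each has probability at most $(1+o(1))/n$. Let $P_i$ be their posteriors. The set of distributions $Q$ with $Q\ge\frac2LP_i$ coordinatewise occupies a fraction $(1-2/L)^{m-1}$ of the simplex. These fractions sum to at least $L$, so some $Q$ lies in $L$ of the sets, say those of $P_1,\dots,P_L$. Then
$$L=\sum_y\sum_{i\le L}P_i(y)\le\sum_y\max_{i\le L}P_i(y)+\sum_{i<j\le L}\sum_y\min\{P_i(y),P_j(y)\},$$
and the first term on the right is at most $L/2$. Some pair therefore has $\sum_y\min\{P_i(y),P_j(y)\}\ge1/L$, that is, $\|P_i-P_j\|_1\le2(1-1/L)$. By part 2 of Lemma 1, $n\Delta(n,m)\le2(1-1/L)\log2+o(1)$ along the subsequence. ∎

**Proof of Theorem 4.** Consider the channel that maps $Z\in[3]$ to a uniformly chosen $Z'\in[3]\setminus\{Z\}$. This is an extreme Hamming channel, also discussed in [5]. Put $s=\log(3/2)/\log3<\frac12$. We first show that
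$$I(Z;Z')\ge sH(Z),\tag{7}$$
with equality exactly when $Z$ is constant or uniform.

For $Z\sim Q$, twice the difference of the two sides is $\sum_zg(Q(z))$, where $g(t)=2st\log t-(1-t)\log(1-t)$. On the boundary of the simplex this sum equals $(1-2s)H(Z)$. Since $g'$ is strictly concave, any interior minimizer is a permutation of $(u,u,1-2u)$. The function $f(u)=2g(u)+g(1-2u)$ satisfies $f(0)=f(\frac13)=f'(\frac13)=0$, and
$$f''(u)=\frac{4s}{u(1-2u)}-\frac2{u(1-u)}$$
has at most one zero in $(0,\frac12)$. By Rolle's theorem, $f$ has no further zero. Since $f'(0+)=+\infty$ and $f(\frac12)>0$, it is positive elsewhere. This proves (7) and its equality cases.

We reduce from PARTITION [15]: given positive rationals $\alpha_1,\dots,\alpha_L$ with sum one, decide whether some subset sums to $\frac12$. Let $B\sim\alpha$ and $Z\sim(\frac25,\frac25,\frac15)$ be independent, and put $X=(B,Z)$ and $Y=(B,Z')$. The rate constraint reads $H(X|T)\ge\frac3{10}\log3$, and maximizing $I(Y;T)$ means minimizing $I(X;Y|T)$. By (7),
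$$I(X;Y|T)=H(B|T)+I(Z;Z'|B,T)\ge sH(X|T)\ge\tfrac3{10}s\log3.$$
Equality holds throughout exactly when the rate constraint is tight and every posterior of $X$ is either a point mass or uniform on a block $\{i\}\times[3]$.

After equal posteriors are merged, such a representation is specified by the weights $w_i\in[0,\frac35\alpha_i]$ of the uniform posteriors, subject to $\sum_iw_i=\frac3{10}$. The choice $w_i=\frac3{10}\alpha_i$ is allowed, so these representations are precisely the optimizers. Block $i$ uses three values if $w_i\in\{0,\frac35\alpha_i\}$, and four otherwise. Hence $|\mathcal X|=3L$ values suffice if and only if some subset of the $\alpha_i$ sums to $\frac12$. ∎

## Appendix B. Proofs from Section III

**Proof of Theorem 5.** *Upper bound.* Given $T$, additionally reveal $X$ with an independent probability $\alpha$. This increases $I(X;T)$ by $\alpha H(X|T)$, and it increases $I(Y;T)$ by $\alpha I(X;Y|T)\le\alpha H(X|T)$. Hence
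$$\mathsf{PF}(r')\le\mathsf{PF}(r)+r'-r\qquad\text{for } r\le r'\le H(X).$$

Put $a=\frac{2\log2}{n+1}$. If $r+a>H(X)$, then $T=X$ has leakage $\mathsf{PF}(H(X))\le\mathsf{PF}(r)+a$. Otherwise, take an optimizer at level $r+a$ with at most $n+1$ values, and merge its two least likely values if necessary. By part 2 of Lemma 1, applied to posteriors of $X$, the rate remains at least $r$. The leakage remains at most $\mathsf{PF}(r+a)\le\mathsf{PF}(r)+a$.

*Lower bound.* It suffices to treat $m=2$. Fix $\gamma\in(0,1)$, and fix $\delta\in(0,\frac12)$ such that $s:=1-h_{\mathsf b}(\delta)/\log2\ge\frac34$. Define
$$\psi(q):=sh_{\mathsf b}(q)-h_{\mathsf b}(q*\delta)+h_{\mathsf b}(\delta).$$
This function is symmetric about $\frac12$, and $\psi(0)=\psi(\frac12)=\psi'(\frac12)=0$. Its second derivative has the sign of $(1-s)(1-2\delta)^2q(1-q)-s\delta(1-\delta)$, so it vanishes at most once in $(0,\frac12)$. Rolle's theorem and $\psi'(0+)=+\infty$ show that $\psi\ge0$, with zeros exactly at $0,\frac12,1$.

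Let $G$ be binary with $\Pr(G=0)=\gamma$. If $G=0$, let $X$ be a fair bit and let $Y$ be its output through $\mathsf{BSC}(\delta)$. If $G=1$, let $X$ be uniform on $n-2$ further letters and let $Y$ be an independent fair bit. Put $u=\frac\gamma2\log2$ and $r=H(X)-u$.

Consider the representation that reveals $X$, except that on $\{G=0\}$ it outputs an erasure with probability $\frac12$. It has $H(X|T)=u$ and $I(X;Y|T)=su$. Hence $\mathsf{PF}(r)\le I(X;Y)-su$.

Now let $T$ attain $\mathsf{PF}(r,n)$. Its loss $\ell:=\mathsf{PF}(r,n)-\mathsf{PF}(r)$ satisfies $\ell\ge su-I(X;Y|T)$. Write $q_T=\Pr(X=1\mid G=0,T)$, and write $\mathbb E_0$ for expectation given $G=0$. The chain rule gives
$$H(X|T)=H(G|T)+\gamma\mathbb E_0h_{\mathsf b}(q_T)+(1-\gamma)H(X|T,G=1),\tag{8}$$
$$I(X;Y|T)=I(G;Y|T)+\gamma\mathbb E_0\big[sh_{\mathsf b}(q_T)-\psi(q_T)\big].$$
Given $T$, the two rows of the channel from $G$ to $Y$ have total variation distance at most $\frac12$. This channel is therefore a degraded version of an erasure channel with erasure probability $\frac12$, and so $I(G;Y|T)\le\frac12H(G|T)$. Since $s\ge\frac34$, we obtain
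$$\ell\ge s\big(u-H(X|T)\big)+\gamma\mathbb E_0\psi(q_T)+\tfrac14H(G|T)+s(1-\gamma)H(X|T,G=1).\tag{9}$$

All four terms are nonnegative. By the upper bound, they tend to zero as $n\to\infty$. With (8), this gives $\mathbb E_0h_{\mathsf b}(q_T)\to\frac12\log2$. Also, $\mathbb E_0\psi(q_T)\to0$ and $\mathbb E_0q_T=\frac12$. So the law of $q_T$ given $G=0$ converges weakly to the law with masses $\frac14,\frac12,\frac14$ at $0,\frac12,1$.

Let $\mathcal T_0=\{t:\Pr(G=1\mid T=t)\le2^{-8}\}$. Then
$$\Pr(G=0,T\notin\mathcal T_0)\log\frac1{1-2^{-8}}\le H(G|T)\to0.$$
Since the limiting law has three atoms, $|\mathcal T_0|\ge3$ for all large $n$.

The last two terms of (9) are together at least
$$\frac{1-\gamma}{n-2}\sum_x\min_t\Big[\frac14\log\frac1{\Pr(G=1\mid T=t)}+s\log\frac1{\Pr(X=x\mid T=t,G=1)}\Big].$$
Here $x$ ranges over the $n-2$ further letters, and $t$ ranges over values with $\Pr(X=x,T=t)>0$. Choose a minimizing $t$ for each $x$.

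If one of these lies in $\mathcal T_0$, its bracket is at least $2\log2$. Otherwise two of them coincide, since at most $n-3$ values lie outside $\mathcal T_0$. The two corresponding conditional probabilities of $X$ then have product at most $\frac14$, so the two brackets sum to at least $2s\log2$.

In both cases $\ell\ge2(1-\gamma)s(\log2)/(n-2)$. Thus $\liminf n\Delta_{\mathsf{PF}}(n,2)\ge2(1-\gamma)s\log2$. Letting $\gamma,\delta\to0$ completes the proof. ∎
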